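# Relaxing Second-stage Integrality in Stochastic Vehicle Routing with Synchronized Visits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi Doulabi, Pesant, and Rousseau (2020) modeled vehicle routing with synchronized visits and stochastic travel and service times as a two-stage stochastic integer program. Their main theorem allows the second-stage integrality constraints to be dropped, provided that subtours are prevented. We give a short, self-contained proof. For a fixed binary first-stage solution and a fixed scenario, we move each fractionally scheduled visit to the first time slot that it uses. The result is a feasible integer schedule, and it costs no more when the overtime, delay, and waiting rates are nonnegative. The proof uses no induction, duality, or total unimodularity, and it does not need the assumption on subtours. It also covers the strengthened no overlap constraints of the same authors.

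**Keywords:** vehicle routing with synchronized visits • two-stage stochastic integer programming • time-indexed formulation • rounding

## 1. Introduction

In many routing and scheduling problems, a service can begin only when vehicles of several types are present together (Bredström and Rönnqvist 2008). Hashemi Doulabi, Pesant, and Rousseau (2020), hereafter HPR, studied this vehicle routing problem with synchronized visits (VRPS) under stochastic travel and service times. Their model selects routes in the first stage and schedules visits with binary time-indexed variables in the second. Their Theorem 3 states that these variables may be treated as continuous once subtours are prevented. The theorem is the basis of their solution method, because it makes the L-shaped algorithm of Van Slyke and Wets (1969) applicable.

One group of related papers concerns project scheduling. The time-indexed formulation with cumulative precedence constraints (Christofides, Alvarez-Valdés, and Tamarit 1987) has an integral polytope when there are no resource constraints (Chaudhuri, Walker, and Mitchell 1994). Möhring et al. (2001) survey this result and its connection with minimum cuts. It applies to the strengthened subproblem of HPR. However, their Theorem 3 concerns a weaker formulation, whose polytope need not be integral (Section 4).

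A second group of papers rounds fractional schedules by α-points, the times at which a fraction α of each job has been scheduled (Hall et al. 1997; Phillips, Stein, and Wein 1998). Our rounding is the limiting case in which α tends to zero.

The idea closest to ours comes from constraint satisfaction. Jeavons and Cooper (1995) showed that, for constraints closed under taking maxima, the largest values of nonempty arc-consistent domains form a solution. The symmetric statement for minima covers precedence constraints. Obtaining such domains from the support of a fractional solution is also a known technique (Kun et al. 2012). We claim no novelty for this principle. Our observation is that it applies directly to the model of HPR and settles feasibility and cost together.

This paper contributes the following.

- We prove Theorem 3 of HPR by a single rounding step that relies on no auxiliary result. It holds for every binary first-stage solution and every scenario, with nonnegative cost rates and without any condition on subtours.
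- We show that the same rounding respects the improved no overlap constraints of HPR, so it also covers their L-shaped subproblem.

HPR place their proof in an online appendix that was not available to us. We therefore work from the model and statement in their article and cannot offer a line-by-line comparison with that proof.

Section 2 recalls the problem, and Section 3 gives the model. Section 4 contains the main theorem and its complete proof. Section 5 treats the valid inequalities, and Section 6 concludes. Two supplementary proofs are in the appendix.

## 2. Problem Definition

Vehicles of several types leave a depot, serve customers, and return. Each customer needs one vehicle of each type in a given nonempty set, and these vehicles must start the service simultaneously. Routes and departure times are chosen first. A scenario of travel and service times is then observed, and the services are scheduled within a finite horizon of equal time slots. Each customer has a hard earliest start time and a soft latest start time. The cost of a schedule consists of overtime, delay, and waiting costs.

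## 3. Two-stage Stochastic Integer Programming Model

We restate the model of HPR for one arbitrary scenario, whose index we omit. To shorten the formulas, we write $a=(r,i,j)$ for an allowed arc of a type $r$ vehicle from node $i$ to node $j\ne i$. Node 0 is the depot. Table 1 gives the notation.

**Table 1.** Notation

| Notation | Description |
|---|---|
| **Sets** | |
| $\mathcal R,\ \mathcal I,\ \mathcal I_r$ | Vehicle types, customers, and customers needing type $r$, with $\mathcal I=\bigcup_r\mathcal I_r$ |
| $\mathcal A_r,\ \mathcal A$ | Arcs of type $r$, which join nodes of $\mathcal I_r\cup\{0\}$, and all arcs |
| $\delta_r^-(j),\ \delta_r^+(j)$ | Type $r$ arcs entering and leaving node $j$ |
| $\mathcal T_j$ | Slots in which the service of customer $j$ may start |
| $\mathcal T_a$ | Slots in which a vehicle using arc $a$ may start at the tail of $a$ |
| $\mathcal T_a^{dep}$ | Allowed departure slots for an arc $a$ leaving the depot |
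| **Parameters** | |
| $g_a$ | Service time at the tail of $a$ (zero at the depot) plus travel time on $a$, in slots |
| $e_j,\ l_j$ | Earliest and latest start times of customer $j$ |
| $L$ | Length of the normal working period |
| $c^o,\ c^d,\ c^w_r$ | Nonnegative overtime, delay, and waiting rates |
| **Variables** | |
| $x_a$ | 1 if arc $a$ is used |
| $y_{at}$ | 1 if a vehicle leaves the depot on arc $a$ in slot $t$ |
| $u_{at}$ | 1 if arc $a$ is used and its vehicle starts at the tail in slot $t\in\mathcal T_a$ |
| $v_{jt}$ | 1 if the service of customer $j$ starts in slot $t\in\mathcal T_j$ |
| $w_r$ | Total waiting time of type $r$ vehicles |

By definition, $\mathcal T_b\subseteq\mathcal T_j$ whenever arc $b$ leaves customer $j$. Apart from this inclusion, the time sets may be arbitrary finite sets of integers. A variable whose slot lies outside its time set is read as zero. We write $u_a$ and $v_j$ for the vectors $(u_{at})_t$ and $(v_{jt})_t$.

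### 3.1. First-stage Model

We need only the following properties of a first-stage solution. The vectors $x$ and $y$ are binary and satisfy

$$\sum_{a\in\delta_r^-(j)}x_a=\sum_{b\in\delta_r^+(j)}x_b=1\qquad r\in\mathcal R,\ j\in\mathcal I_r \tag{1}$$

$$\sum_{t\in\mathcal T_a^{dep}}y_{at}=x_a\qquad r\in\mathcal R,\ a\in\delta_r^+(0). \tag{2}$$

These relations come from constraints (3), (4), and (6) of HPR. Their capacity and subtour elimination constraints are not used below.

### 3.2. Second-stage Model

Let $c^o_{at}=c^o\max\{t+g_a-L,0\}$ and $c^d_{jt}=c^d\max\{t-l_j,0\}$. For fixed $(x,y)$, the second-stage model is

$$\text{(S2)}\quad\min\ \sum_{r\in\mathcal R}\sum_{a\in\delta_r^-(0)}\sum_t c^o_{at}u_{at}+\sum_{j\in\mathcal I}\sum_t c^d_{jt}v_{jt}+\sum_{r\in\mathcal R}c^w_rw_r \tag{3}$$

subject to

$$\sum_t u_{at}=x_a\qquad a\in\mathcal A \tag{4}$$

$$\sum_{a\in\delta_r^-(j)}\ \sum_{t'\le t-g_a}u_{at'}\ \ge\sum_{b\in\delta_r^+(j)}u_{bt}\qquad r\in\mathcal R,\ j\in\mathcal I_r,\ t\in\mathcal T_j \tag{5}$$

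$$\sum_{b\in\delta_r^+(j)}u_{bt}=v_{jt}\qquad r\in\mathcal R,\ j\in\mathcal I_r,\ t\in\mathcal T_j \tag{6}$$

$$w_r=\sum_{a\in\delta_r^-(0)}\sum_t(t+g_a)u_{at}-\sum_{a\in\mathcal A_r}g_ax_a-\sum_{a\in\delta_r^+(0)}\sum_t t\,y_{at}\qquad r\in\mathcal R \tag{7}$$

$$u_{at}=y_{at}\qquad r\in\mathcal R,\ a\in\delta_r^+(0),\ t\in\mathcal T_a^{dep} \tag{8}$$

$$u,\ v\ \text{binary}. \tag{9}$$

Constraint (4) schedules exactly the used arcs. Constraint (5) prevents a service from starting before a required vehicle arrives, and constraint (6) synchronizes the vehicles. Equation (7) defines the waiting time, and constraint (8) fixes the departures. Relations (3)–(8) are (10)–(15) of HPR, in the same order, and (9) combines their (16) and (17).

We denote by (LP) the model in which (9) is replaced by $u,v\ge0$.

## 4. Relaxation of the Integrality Constraints

For a nonnegative vector $z$ indexed by slots, let $\bar z$ be the vector obtained by moving all of its mass to its first positive entry, with $\bar 0=0$. For example, $(0,\tfrac13,0,\tfrac23)$ becomes $(0,1,0,0)$.

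**Theorem 1.** *Fix a scenario and binary $(x,y)$ satisfying (1) and (2), and let the cost rates be nonnegative. If $(u,v,w)$ is feasible for (LP), then the vectors $\bar u_a$ and $\bar v_j$, with waiting times recomputed by (7), form a feasible solution of (S2) of no greater cost. Consequently, either both models are infeasible, or they have the same optimal value and (LP) has an optimal solution satisfying (9).*

**Proof.** The rounding preserves totals and uses no new slot. Hence it respects the time sets and (4), and $\bar u$ is binary. If $a$ leaves the depot, then (2), (4), and (8) force $u_a$ to be zero or a unit vector. Such a vector is unchanged, so (8) still holds.

Fix $r\in\mathcal R$ and $j\in\mathcal I_r$. By (1), exactly one used type $r$ arc $a$ enters $j$, and exactly one used type $r$ arc $b$ leaves it. Unused arcs carry zero vectors by (4), so (6) and (5) reduce to

$$v_j=u_b\qquad\text{and}\qquad \sum_{t'\le t-g_a}u_{at'}\ \ge\ u_{bt}\quad(t\in\mathcal T_j). \tag{10}$$

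The equality gives $\bar v_j=\bar u_b$, so (6) still holds and $\bar v_j$ is binary. Let $\tau_a$ and $\tau_b$ be the first positive slots of $u_a$ and $u_b$. At $t=\tau_b$, the right-hand side of the inequality is positive. Therefore its left-hand side has a positive term, which means that

$$\tau_a+g_a\le\tau_b. \tag{11}$$

This is constraint (5) for $\bar u$ at $t=\tau_b$. At every other $t$, that constraint holds because $\bar u_{bt}=0$.

Finally, substitute (7) into (3). The objective becomes a constant plus a linear function of $u$ and $v$. The coefficient of $v_{jt}$ is $c^d_{jt}$. The coefficient of $u_{at}$ is $c^o_{at}+c^w_r(t+g_a)$ if $a\in\delta_r^-(0)$, and it is zero if $a$ does not enter the depot. All of these are nondecreasing in $t$, so moving mass earlier cannot increase the cost.

The last assertion follows because (S2) has finitely many solutions, all of them feasible for (LP). □

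Theorem 1 contains Theorem 3 of HPR. Because it holds in each scenario, the relaxation changes neither the feasibility nor the expected second-stage cost of any first-stage solution. The upper bounds $u,v\le1$ are implied by (4) and (6), so it does not matter whether they are retained.

The proof treats each customer separately and never follows a route. For this reason, it needs no assumption on subtours. In fact, the relaxation itself rejects every subtour of positive duration.

**Corollary 1.** *Let $(x,y)$ be as in Theorem 1. Suppose that some used arcs, possibly of different types, form a directed cycle on customers with $\sum_a g_a>0$. Then (LP) is infeasible.*

The next example shows why Theorem 1 does not follow from integrality of the polytope.

**Example 1.** One vehicle leaves the depot in slot 0 and follows the route $0\to1\to2\to0$, with $g_a=1$ on each arc. Let $\mathcal T_1=\{1,2,3\}$ and $\mathcal T_2=\{2,3,4\}$, and give the arc leaving each customer the same time set as that customer. Set

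$$v_{1,1}=v_{1,3}=\tfrac12,\qquad v_{2,2}=v_{2,3}=\tfrac12,$$

with all other entries of $v$ zero. By (10), this defines a feasible solution of (LP). Every integer solution satisfies $v_{1,3}\le v_{2,4}$, but this solution does not. Thus the polytope of (LP) has a fractional vertex.

In this example, the mean start times are 2 and 2.5, and the α-points for $\alpha>1/2$ are 3 and 3. Neither pair is a feasible schedule. The first positive slots, 1 and 2, are feasible.

The example also marks the limits of the theorem. For the objective $v_{2,4}-v_{1,3}$, whose coefficients are not nondecreasing in time, the relaxation has a gap. If instead all cost rates are zero, a fractional vertex is optimal. One therefore cannot require every optimal vertex of (LP) to be integral.

## 5. Valid Inequalities

HPR strengthen the no overlap constraint (5) by their constraints (23) and (24). In our notation, these are

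$$\sum_{a\in\delta_r^-(j)}\ \sum_{t'\le t-g_a}u_{at'}\ \ge\sum_{b\in\delta_r^+(j)}\ \sum_{t'\le t}u_{bt'}\qquad r\in\mathcal R,\ j\in\mathcal I_r,\ t\in\mathcal T_j \tag{12}$$

and, for each customer $j$ that needs only one vehicle type $r$,

$$\sum_{a\in\delta_r^-(j)}u_{a,t-g_a}=\sum_{b\in\delta_r^+(j)}u_{bt}\qquad t\in\mathcal T_j:\ t>e_j. \tag{13}$$

The rounding of Section 4 respects both.

**Theorem 2.** *Theorem 1 remains true, under the same assumptions, if (12), (13), or both are added to (S2) and (LP).*

Constraint (12) implies (5) for nonnegative $u$. The L-shaped subproblem of HPR is therefore (LP) with (12) added, after eliminating $w$ and dropping a constant from the objective. Every solution of (S2) satisfies (12) by (11), since rounding leaves it unchanged. Hence, up to that constant, the subproblem computes the exact second-stage cost of each binary first-stage solution.

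## 6. Conclusion

We gave a short proof that the second-stage integrality constraints in the stochastic VRPS model of HPR can be relaxed for binary first-stage solutions and nonnegative cost rates. The first positive slots of any feasible fractional solution already form a synchronized schedule, and that schedule costs no more. The argument uses only the monotonicity of the cost coefficients, so it also covers arbitrary nondecreasing delay and overtime penalties.

## Appendix. Supplementary Proofs

**Proof of Corollary 1.** Suppose that (LP) has a feasible solution, and let $\sigma_j$ be the first positive slot of $v_j$. For each used arc $a=(r,i,j)$ between customers, (10) and (11) give $\sigma_i+g_a\le\sigma_j$. Summing over the cycle yields $\sum_a g_a\le0$, a contradiction. □

**Proof of Theorem 2.** Take $j$, $a$, $b$, $\tau_a$, and $\tau_b$ as in the proof of Theorem 1. We need only check the added constraints.

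For $\bar u$, constraint (12) says that $\tau_b\le t$ implies $\tau_a+g_a\le t$. This follows from (11).

Now suppose that $u$ satisfies (13). If $\tau_b\le e_j$, then by (11) both sides of (13) vanish for $\bar u$ at every $t>e_j$. If $\tau_b>e_j$, then (13) gives $u_{a,t-g_a}=u_{bt}$ at every $t$ with $u_{bt}>0$. These entries sum to one, so they exhaust the mass of $u_a$. Hence $u_b$ is $u_a$ shifted by $g_a$ slots. It follows that $\tau_a+g_a=\tau_b$, and $\bar u$ satisfies (13). □
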